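# One-Step Geodesic Descent on Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the compact convex bodies of dimension at least two whose interior carries a smooth Riemannian metric with the following property: from every starting point, every linear function tends to its minimum value along its steepest descent geodesic. Up to affine equivalence, they are the ellipsoids and the products of segments and triangles. On an ellipsoid the metric is unique up to scale and is incomplete. On the other bodies it is necessarily complete. If the metric is a Hessian, or is complete with nonnegative Ricci curvature, only parallelotopes remain.

**Mathematics Subject Classification:** 90C05, 90C51, 53C22, 52A20

**Key words:** Geodesic descent, linear programming, convex bodies, transnormal functions, Hessian metrics.

## 1 Introduction

Many interior point methods for the problem

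$$\min\ c(x)\quad\text{s.t.}\quad x\in K, \tag{1}$$

where $c$ is linear and $K\subset R^n$ is convex, move in the direction $-\operatorname{grad}c$ of a Riemannian metric on the interior of $K$. The metric depends on $K$ but not on $c$. Following Luenberger [10], one may replace the straight step by a step along the geodesic with that initial direction. The effect can be dramatic. For Dikin's metric $\sum dx_i^2/x_i^2$ on the positive orthant, the geodesic is $x_ie^{-tc_ix_i}$, and along it $c$ tends to its optimal value whenever that value is finite. In the introduction to [6], da Cruz Neto, de Lima and Oliveira suggest that, under ideal conditions on the geometry, a single geodesic iteration can solve such problems. They do not pursue the matter there.

In this paper we ask which bounded feasible sets have such a geometry. We call a metric *one-step* if, for every starting point and every $c$, the value of $c$ tends to the optimal value of (1) along the descent geodesic. Nothing is assumed about curvature, completeness or behavior near the boundary. For $n\ge2$ we prove that **a convex body carries a one-step metric if and only if it is an ellipsoid or is affinely equivalent to a product of segments and triangles** (Theorem 5.4). Thus a triangle has such a metric, while a trapezoid, a tetrahedron and a circular cylinder have none. The result bears on two lines of earlier work.

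- Bayer and Lagarias [2] showed that affine scaling trajectories become straight in Legendre coordinates, and [1] extends this to other Hessian metrics. Nesterov and Todd [14] computed the geodesics of several simple barriers. They, and Nesterov and Nemirovski [13], compared central paths with shortest paths. Permenter [15] obtained a polynomial-time method with geodesic updates. These works study given families of metrics, whereas our obstruction applies to every metric. For Hessian metrics we obtain a complete description: the one-step ones are the complete separable metrics on parallelotopes (Corollary 5.2).

- The convergence theory of [6] concerns complete manifolds of nonnegative curvature. In that class, too, only parallelotopes occur (Corollary 5.1). The triangle therefore needs a metric from outside both familiar classes. We construct one by requiring the gradient of each barycentric coordinate to have length equal to the binary entropy of that coordinate (Theorem 4.1).

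We know of no earlier treatment of this classification problem.

Section 2 fixes notation. Section 3 studies linear functions whose gradient has constant length on each level set. Section 4 defines one-step metrics and constructs the examples, and Section 5 shows that no other bodies occur.

## 2 Preliminaries on geodesics and convex bodies

Let $V=R^n$ and let $K\subset V$ be a *convex body*, that is, a compact convex set with nonempty interior $\mathbf M$. For $c\in V^*$ put

$$m(c)=\min_Kc,\qquad F(c)=\{y\in K;\ c(y)=m(c)\}.$$

The map $F$ has closed graph. We use two standard facts.

**(F1)** The $c$ for which $F(c)$ is a point are dense in $V^*$. For any $c$, the set $F(c)$ is the closed convex hull of the points $\lim y_k$, where $F(c_k)=\{y_k\}$ and $c_k\to c$. This is [16, Theorems 25.5 and 25.6], applied to the support function.

**(F2)** A semialgebraic set has finitely many connected components [3, Section 2.4].

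If $K$ is a polytope and $F(c)$ is a facet, we call $c$ a *facet normal*.

**Lemma 2.1** *If $V=V_1\oplus V_2$ and every edge of the polytope $K$ is parallel to $V_1$ or to $V_2$, then $K=K_1\times K_2$ with $K_i\subset V_i$.*

**Proof.** The tangent cone at a vertex is generated by edges, so it is the product of a cone in $V_1$ and a cone in $V_2$. Hence each facet normal vanishes on $V_1$ or on $V_2$. The facet inequalities define $K$. ■

All metrics on $\mathbf M$ are smooth and Riemannian, but not necessarily complete. Let $G(x):V^*\to V$ be the inverse of the metric tensor. Then $\operatorname{grad}c(x)=G(x)c$, and we write $|c|_x$ for the length of this vector. Along a geodesic $x(t)$, define $c(t)\in V^*$ by the first of the equations

$$x'=-G(x)c,\qquad c'=Q_x(c),\qquad\text{where }\ Q_x(c)=\tfrac12\,d_x|c|_x^2\in V^*. \tag{2}$$

These are the geodesic equations in Hamiltonian form, with momentum $-c$. Thus $c(t)$ is the linear function whose steepest descent direction the geodesic follows at time $t$. Note that $Q_x$ is a quadratic map.

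We also recall that if $|\operatorname{grad}u|=1$, then $u$ is 1-Lipschitz and the integral curves of $\operatorname{grad}u$ are geodesics.

## 3 Transnormal linear functions

**Definition 3.1.** A subspace $L\subset V^*$ is *invariant* if $Q_x(c)\in L$ for all $c\in L$ and $x\in\mathbf M$.

Intersections of invariant subspaces are invariant. Let $L$ be invariant, let $W\subset V$ be its annihilator, and denote by $K/W$ the image of $K$ in $V/W$. The fibers of the projection of $\mathbf M$ are convex, so for $c\in L$ the function $|c|_x$ is constant on them. Since $L$ is the dual of $V/W$, these norms define a *quotient metric* on the interior of $K/W$. A solution of (2) with $c(0)\in L$ has $c(t)\in L$ for all $t$, and it projects to a solution of (2) for the quotient metric.

A function $c\ne0$ spans an invariant line exactly when

$$|c|_x=\psi_c(c(x))$$

for a smooth positive function $\psi_c$ on the open interval $c(\mathbf M)$. As in [18], we then call $c$ *transnormal*, and we put $\varphi_c=\psi_c^2$. A transnormal function is called *complete* if $\int ds/\psi_c(s)$ diverges at both ends of $c(\mathbf M)$. For $c\in L$, both notions have the same meaning on $K$ and on $K/W$.

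If $c$ is complete, then $\varphi_c$ is not a polynomial of degree at most two, since it would need two double zeros.

**Lemma 3.1** *Let $c_1,\dots,c_k$ be pairwise nonproportional transnormal functions whose squares $c_i\otimes c_i$ form a minimal linearly dependent set. Then each $\varphi_{c_i}$ is a polynomial of degree at most two.*

**Proof.** By minimality, the relation $\sum\lambda_i\,c_i\otimes c_i=0$ is unique up to scale, and no $\lambda_i$ vanishes. Contracting it with $G(x)$ gives $\sum\lambda_i\varphi_{c_i}(c_i(x))=0$. Differentiating twice, we get

$$\sum\lambda_i\,\varphi_{c_i}''(c_i(x))\;c_i\otimes c_i=0.$$

By uniqueness, $\varphi_{c_i}''(c_i(x))=\varphi_{c_j}''(c_j(x))$ for all $i,j$. For $j\neq i$, differentiate in a direction annihilated by $c_j$ but not by $c_i$. This gives $\varphi_{c_i}'''=0$. ■

It follows that pairwise nonproportional complete functions have linearly independent squares. Hence:

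**Corollary 3.1** *Up to scalar factors, there are at most $n(n+1)/2$ complete transnormal linear functions.*

## 4 One-step metrics

**Definition 4.1.** A metric on $\mathbf M$ is *one-step* if, for every $x\in\mathbf M$ and every $c\ne0$, the maximal geodesic $\gamma:[0,T)\to\mathbf M$ with $\gamma(0)=x$ and $\gamma'(0)=-\operatorname{grad}c(x)$ satisfies

$$\lim_{t\to T}c(\gamma(t))=m(c).$$

Here $T$ may be finite or infinite.

**Remark.** Three natural relaxations of this definition are too weak to be selective.

1. If only one starting point is required, every polytope qualifies. In the Legendre coordinates of [2], the central paths are rays from the analytic center. One takes the constant metric in these coordinates that agrees with Dikin's metric at the center.
2. If the limit is replaced by an infimum, every polygon qualifies. One transports the Euclidean metric by a diffeomorphism $R^2\to\mathbf M$ that makes all half-lines spiral onto the whole boundary.
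3. If nonreversible Finsler metrics are allowed, one can use the Funk metric of any body. Its unit ball at $x$ is $K-x$ and segments are geodesics, so steepest descent runs straight to a minimizer.

We now describe the two basic examples.

**METRIC A (hemisphere).** Let $K$ be the unit ball, and identify $\mathbf M$ with the open upper hemisphere of $S^n$ by vertical projection. Then

$$G(x)=I-xx^T.$$

Every $c\neq0$ is transnormal. Its descent geodesics are arcs of great circles, which stay in the open hemisphere until they reach the point $(-c/|c|,0)$ of the equator. So this metric is one-step and incomplete. An affine map transports it to any ellipsoid.

**METRIC B (entropy).** Let $K$ be a triangle with barycentric coordinates $x_1,x_2,x_3$, and put

$$\psi(s)=-s\log s-(1-s)\log(1-s).$$

By symmetry and strict concavity, $\psi(x_2)=\psi(x_1+x_3)<\psi(x_1)+\psi(x_3)$, and likewise for the other indices. Since $dx_1+dx_2+dx_3=0$, there is a unique metric with

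$$|\operatorname{grad}x_i|=\psi(x_i),\qquad i=1,2,3. \tag{3}$$

Let $U(s)=\int_{1/2}^sd\sigma/\psi(\sigma)$. The functions $U(x_i)$ have unit gradient, and $U$ is unbounded at both ends of $(0,1)$. Hence this metric is complete.

Condition (3) resembles the invariance in Nagaoka's cotangent form of Chentsov's theorem [12]. The Fisher metric satisfies (3) with $\sqrt{s(1-s)}$ in place of $\psi$, but it is incomplete and so, by Theorem 5.4, not one-step.

For Metric B, write $x=x_1$ and $z=x_3$, and use the coordinates $u=U(x)$, $v=-U(z)$. Put $\lambda(s)=\psi(s)/s$ and

$$C=\langle\operatorname{grad}u,\operatorname{grad}v\rangle=\frac{\psi(x)^2+\psi(z)^2-\psi(x+z)^2}{2\psi(x)\psi(z)}. \tag{4}$$

We have $|C|<1$, $\lambda(s)\ge\log(1/s)$ and $\lambda'(s)=s^{-2}\log(1-s)\le-1/s$.

**Lemma 4.1** *Throughout the open triangle, $\lambda(z)+C\lambda(x)\ge\frac12$ and $\lambda(x)+C\lambda(z)\ge\frac12$.*

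**Proof.** By symmetry assume $x\le z$, so that $\lambda(x)\ge\lambda(z)$. The second expression exceeds the first by $(1-C)(\lambda(x)-\lambda(z))\ge0$. For the first,

$$\begin{aligned}
\lambda(z)+C\lambda(x)&=\frac{(2xz+z^2)\lambda(z)^2+x^2\lambda(x)^2-(x+z)^2\lambda(x+z)^2}{2xz\,\lambda(z)}\\
&\ge\frac{(x+z)^2}{2xz}\cdot\frac{\lambda(z)^2-\lambda(x+z)^2}{\lambda(z)}\ \ge\ \frac{(x+z)^2}{2xz}\,\bigl(\lambda(z)-\lambda(x+z)\bigr).
\end{aligned}$$

The bound on $\lambda'$ gives $\lambda(z)-\lambda(x+z)\ge x/(x+z)$. So the last expression is at least $(x+z)/(2z)\geq\frac12$. ■

**Theorem 4.1** *Metric B is one-step. Consequently, every product of segments and triangles carries a complete one-step metric.*

**Proof.** Number the vertices so that $c=\text{const}-ax+bz$ with $a,b\ge0$. Parametrize the descent geodesic by arc length and write $\gamma'=\alpha\operatorname{grad}u+\beta\operatorname{grad}v$. The Hamiltonian is $\frac12(\alpha^2+\beta^2+2\alpha\beta C)=\frac12$, and

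$$u'=\alpha+\beta C,\qquad v'=\beta+\alpha C,\qquad\alpha'=-\alpha\beta\,C_u,\qquad\beta'=-\alpha\beta\,C_v. \tag{5}$$

Thus $\alpha$ and $\beta$ keep the signs of $a$ and $b$. If $b=0$, then $u'=1$ and $x\to1$. If $a=0$, then $v'=1$ and $z\to0$. In both cases $c$ tends to its minimum. Assume now that $\alpha,\beta>0$, so that $\alpha+\beta\ge1$. We must show that $x\to1$.

By (5) and Lemma 4.1,

$$\Bigl(\log\frac xz\Bigr)'=\lambda(x)u'+\lambda(z)v'=\alpha\bigl(\lambda(x)+C\lambda(z)\bigr)+\beta\bigl(\lambda(z)+C\lambda(x)\bigr)\ge\frac12.$$

Hence $z=O(e^{-t/2})$, and $x>z$ for large $t$.

Next let $f(s)=\int_0^sd\sigma/(\sigma\lambda(\sigma)^2)$. This is finite for $s<1$ because $\lambda(\sigma)\ge\log(1/\sigma)$. Lemma 4.1 also gives

$$\bigl(f(x)-f(z)\bigr)'=\frac{u'}{\lambda(x)}+\frac{v'}{\lambda(z)}=\frac{\alpha\bigl(\lambda(z)+C\lambda(x)\bigr)+\beta\bigl(\lambda(x)+C\lambda(z)\bigr)}{\lambda(x)\lambda(z)}>0.$$

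So $f(x)-f(z)$ is increasing and eventually positive, while $f(z)\to0$. Therefore $x$ has a limit $x_\infty\in(0,1]$.

Suppose that $x_\infty<1$, and put $\epsilon=1/\lambda(z)=O(1/t)$. Formula (4) reads

$$C=\frac{\psi(z)}{2\psi(x)}-\frac{\epsilon}{2\psi(x)}\cdot\frac{\psi(x+z)^2-\psi(x)^2}{z}.$$

Now $x$ stays in a compact subinterval of $(0,1)$, and $\psi(z)=o(\epsilon)$. Hence $C$ and $C_u=\psi(x)\,\partial C/\partial x$ are both $O(\epsilon)$. In particular, $\alpha$ and $\beta$ are bounded. From $f(z)'=-\epsilon v'$ we get

$$0<\epsilon\beta=-f(z)'+O(\epsilon^2),$$

so $\epsilon\beta$ is integrable on $[0,\infty)$. Since $(\log\alpha)'=-\beta C_u=O(\epsilon\beta)$, the function $\alpha$ has a positive limit. Then $u'=\alpha+\beta C$ has the same limit, so $u\to\infty$. This contradicts $x_\infty<1$.

Finally, any complete metric on an open segment is one-step. The descent geodesics of a product of complete metrics are descent geodesics, or constant, in each factor. This proves the second assertion. ■

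**Remark.** Near the vertex $x=z=0$, the system (5) resembles the two-peakon system of Camassa and Holm [4]. This resemblance suggested the two monotone quantities above.

## 5 Classification

Until the statement of Theorem 5.4, $K$ carries a one-step metric. The starting point is a conservation law.

**Lemma 5.1** *The face $F(c(t))$ is constant along every solution of (2) with $c\neq0$. For each $c\ne0$, the subspace*

$$L(c)=\operatorname{span}\{b\in V^*;\ F(b)=F(c)\}$$

*is invariant.*

**Proof.** The set of limit points of a maximal geodesic at its forward end is nonempty. Applying Definition 4.1 at time $t$, we see that this set lies in $F(c(t))$ for every $t$. Hence, if $F(c(0))=\{y\}$, then $y\in F(c(t))$ for all $t$, positive or negative.

For general $c(0)$, take $c_k\to c(0)$ with $F(c_k)=\{y_k\}$ and $y_k\to y$. Fix $t$. For large $k$, the solution with initial data $(x(0),c_k)$ exists at time $t$, and $c_k(t)\to c(t)$. Since $y_k\in F(c_k(t))$, we get $y\in F(c(t))$. By (F1), $F(c(0))\subset F(c(t))$. Exchanging the two times gives equality.

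The set $N=\{b;\ F(b)=F(c)\}$ is convex, so it has nonempty interior in its span $L(c)$. Solutions starting in $\mathbf M\times N$ stay there, so $Q_x(N)\subset L(c)$. Since $Q_x$ is polynomial, $Q_x(L(c))\subset L(c)$. ■

For a polytope, $L(c)$ consists of all linear functions that are constant on $F(c)$. In particular, facet normals are transnormal, and the annihilator of each edge direction is invariant.

**Lemma 5.2** *The quotient metric defined by a nonzero invariant subspace $L$ is one-step.*

**Proof.** The descent geodesics of $c\in L$ project to descent geodesics of $c$ in the quotient. Along them $c$ tends to its minimum, so they approach the boundary and are maximal. ■

**Theorem 5.1** *If $n\ge2$ and every $c\ne0$ is transnormal, then $K$ is an ellipsoid and the metric is a constant multiple of Metric A.*

**Proof.** Each $c\ne0$ is one of four pairwise nonproportional functions in a plane, and their squares form a minimal dependent set. By Lemma 3.1,

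$$\varphi_c(s)=a_0(c)+2a_1(c)s+a_2(c)s^2.$$

By polarization, $G$ is a polynomial of degree at most two in $x$. We extend it to $V$.

Let $c_i$ be the coordinates of $c$. Separating $|c|_x^2$ into homogeneous parts in $x$, we see that $a_0(c)$, $p_i(c)=a_1(c)c_i$ and $q_i(c)=a_2(c)c_i^2$ are quadratic forms in $c$. The identities $c_jp_i=c_ip_j$ and $c_j^2q_i=c_i^2q_j$ show that $a_1$ is linear and $a_2$ is constant. (Tensors $G$ of this form are the elliptic coordinates matrices of [11].)

Suppose that $F(c)=\{y\}$, and let $X(x)=-G(x)c$. Along a descent geodesic of $c$, the function $c(t)$ is a positive multiple of $c$. So the geodesic is a reparametrized orbit of $X$, and it converges to $y$. If $X(y)\ne0$, a flow box at $y$ shows that every point of $\mathbf M$ lies on the orbit through $y$. This is impossible for $n\ge2$. Thus $G(y)c=0$, and so $\varphi_c(m(c))=0$.

By (F1) and continuity, $\varphi_c(m(c))=0$ for all $c\ne0$. Applying this also to $-c$, we find that $\varphi_c$ vanishes at both ends of $c(\mathbf M)$. It is positive in between, so $a_2<0$. Rescale the metric so that $a_2=-1$, and translate the origin so that $a_1=0$. Then $c(K)=[-\sqrt{a_0(c)},\sqrt{a_0(c)}]$, and $a_0$ is positive definite. In suitable linear coordinates, $K$ is the unit ball and $G=I-xx^T$. ■

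The next lemma is the reason why completeness need not be assumed.

**Lemma 5.3** *If $K$ is a polygon and $S=F(c)$ is a side, then $\int ds/\psi_c(s)$ diverges at $m(c)$.*

**Proof.** Suppose that it converges. Let $o$ be a point in the relative interior of $S$, and let $b$ be the normal of an adjacent side. Then $b(o)\in b(\mathbf M)$, and the functions

$$r(x)=\int_{m(c)}^{c(x)}\frac{ds}{\psi_c(s)},\qquad v(x)=\int_{b(o)}^{b(x)}\frac{ds}{\psi_b(s)}$$

have unit gradient on $\mathbf M$. For small $\delta$, they identify a neighborhood of $o$ in $K$ with the rectangle $[0,6\delta]\times[-6\delta,6\delta]$. Points of the rectangle with $r>0$ lie in $\mathbf M$, and those with $r=0$ lie in the relative interior of $S$. Let $D=\{0<r<\delta,\ |v|<\delta\}$.

An *exit path* from $x$ is a curve $\sigma:[0,l)\to\mathbf M$, with $l<\infty$, that is 1-Lipschitz for the Riemannian distance and satisfies $\sigma(0)=x$ and $r(\sigma(t))\to0$ as $t\to l$. Its *cost* is

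$$l+\tfrac12\lim_{t\to l}v(\sigma(t)).$$

The cost is at least $\frac12(v(x)+l)$. Let $J(x)$ be the infimum of the costs. Concatenation of paths shows that $J$ is 1-Lipschitz.

For $x\in D$, the integral curve of $-\operatorname{grad}r$ is an exit path with $l=r(x)$. Let $E(x)$ be the limit of $v$ along it. Then

$$|E(x)-v(x)|\le r(x),\qquad J(x)\le r(x)+\tfrac12E(x)\le\tfrac12\bigl(v(x)+3\delta\bigr). \tag{6}$$

We claim that $J=r+\frac12E$ on $D$. By (6), a minimizing sequence of exit paths from $x\in D$ eventually has $l\le4\delta$, and so stays in the rectangle. The coordinates $r,v$ are 1-Lipschitz along these paths. By the Arzelà–Ascoli theorem, a subsequence converges to a path in the rectangle that ends on $r=0$. Stop this path at the first zero of $r$. Since $v$ is 1-Lipschitz along it, stopping does not increase the cost. We obtain an exit path $\sigma$ of cost $J(x)$.

No compact piece of $\sigma$ can be replaced by a shorter one, so $\sigma$ is a unit speed geodesic. It converges to a point $y$ in the relative interior of $S$. By Definition 4.1, the linear function whose descent direction is $\sigma'(0)$ is minimized at $y$, so it is a positive multiple of $c$. Thus $\sigma'(0)=-\operatorname{grad}r$, and $\sigma$ is the integral curve considered above. This proves the claim.

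The function $E$ is constant along the integral curves of $\operatorname{grad}r$. Hence, wherever $J$ is differentiable in $D$, we have $dJ(\operatorname{grad}r)=1$ and $|dJ|\le1$. This forces $dJ=dr$. So the locally Lipschitz function $E=2(J-r)$ has zero differential almost everywhere, and it is constant on $D$. This contradicts the first inequality in (6) as $r\to0$. ■

**Lemma 5.4** *Let $y$ be a vertex of a polytope $K$. Assume one of the following:*

*i) exactly $n$ facets contain $y$, and for each of their normals $b$ the integral $\int ds/\psi_b$ diverges at $m(b)$;*

*ii) for each facet containing $y$, with normal $b$, we have $\psi_b(s)\to0$ as $s\to m(b)$.*

*Then every transnormal $c$ attains its minimum or its maximum over $K$ at $y$.*

**Proof.** In both cases there are points $x_k\to y$ in $\mathbf M$ with $|b|_{x_k}\to0$ for all these normals $b$. In case i) this holds because $\liminf_{s\to m(b)}\psi_b(s)=0$ and, near $y$, the values of the $n$ normals can be chosen independently. The normals span $V^*$, so $\psi_c(c(x_k))=|c|_{x_k}\to0$. Since $\psi_c$ is positive and continuous on $c(\mathbf M)$, the value $c(y)$ is an endpoint of that interval. ■

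**Theorem 5.2** *If $K$ is a polygon, then it is a triangle or a parallelogram. Its transnormal linear functions are the nonzero multiples of the side normals, and they are complete. On a triangle, each $\psi_c$ tends to zero at both ends of its interval.*

**Proof.** By Lemmas 5.3 and 5.4, a transnormal function takes only two values on the vertices. One of them is taken twice, so the function is a multiple of a side normal. The two-value property of the side normals shows that there are at most four vertices, and that if there are four, opposite sides are parallel. For a parallelogram, completeness is Lemma 5.3.

For a triangle, write $|\operatorname{grad}x_i|=\psi_i(x_i)$ for the barycentric coordinates. Then

$$|\psi_1(x_1)-\psi_2(x_2)|\le\psi_3(x_3).$$

Let $x_3\to0$ along a sequence on which $\psi_3\to0$. We get $\psi_1(s)=\psi_2(1-s)$, and the same holds for any two distinct indices. So all the $\psi_i$ equal one function $\chi$, and $\chi(s)=\chi(1-s)$. Completeness now follows from Lemma 5.3.

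Finally, $\chi(s)\le\chi(a)+\chi(1-a-s)$ gives $\limsup_{s\to0}\chi(s)\le2\chi(a)$ for every $a\in(0,1)$, and $\inf\chi=0$. ■

Polytopes whose facet normals take two values on the vertices are called 2-level; see [8]. The tetrahedron is one of them, and it will be excluded by Corollary 3.1.

**Theorem 5.3** *If $K$ is a polytope and $n\ge2$, then its facet normals are complete, the metric is complete, and $K$ is affinely equivalent to a product of segments and triangles.*

**Proof.** Call $W\subset V$ an *edge space* if it is spanned by edge directions of $K$. Its annihilator $W^\perp$ is an intersection of invariant subspaces, so $K/W$ carries a one-step metric when $W\ne V$. Theorem 5.2 has two consequences.

(a) *If $\ker c$ is an edge space of codimension one, then $c$ is complete.* Indeed, $c$ is transnormal on the polygon $K/W$, where $W\subset\ker c$ is an edge space of codimension two in $V$.

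(b) *If $W$ is an edge space of codimension two, then the image of any edge direction $d\notin W$ is parallel to a side of $K/W$.* Indeed, a function with kernel $W+Rd$ is transnormal on $K/W$.

By (a), the facet normals are complete. So a curve of finite length stays in a compact subset of $\mathbf M$, and the metric is complete. We need one more observation.

(c) *On a product of segments and triangles, of dimension at least two and with a one-step metric, every transnormal $c$ is a multiple of a facet normal.* By Lemma 5.4 i), $c$ takes only two values on the vertices. So it depends on one factor only, and there it is a multiple of a facet normal.

We prove the product structure by induction on $n$. The case $n=2$ is Theorem 5.2.

*The case $n=3$.* For an edge direction $e$, write $K/e$ for $K/Re$. Suppose first that some facet, with normal $c$, has two nonparallel edge directions $a,b$ for which $K/a$ and $K/b$ are parallelograms. Fix an edge direction $d$ with $c(d)\ne0$. By (b), every edge direction outside $\ker c$ lies in both $\operatorname{span}(a,d)$ and $\operatorname{span}(b,d)$, so it is parallel to $d$. By Lemma 2.1, $K$ is the product of a segment and the polygon $K/d$, as required.

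Otherwise every facet has an edge direction $e$ for which $K/e$ is a triangle. By Theorem 5.2, hypothesis ii) of Lemma 5.4 holds at every vertex. So each transnormal function takes only its two extreme values on the vertices.

Fix one such $e$. Applying this to the barycentric coordinates of $K/e$, we see that $K$ is the convex hull of its fibers over the three vertices of $K/e$. Each of these fibers is a vertex or an edge. A facet normal $c$ with $c(e)\ne0$ takes its minimum and maximum at the two ends of each such edge, so these edges have equal length.

If all three fibers are edges, then $K$ is a triangular prism. If not, $K$ is affinely equivalent to one of

$$\operatorname{conv}\{0,e_1,e_2,e_3\},\qquad\operatorname{conv}\{e_1,e_2,e_1+e_3,e_2+e_3,e_3\}.$$

Both have the six edge directions $e_i$ and $e_i-e_j$. For each nonempty $I\subset\{1,2,3\}$, the kernel of $\sum_{i\in I}x_i$ is therefore an edge space. By (a), we obtain seven pairwise nonproportional complete functions. Corollary 3.1 allows only six.

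*The case $n\ge4$.* Suppose first that no quotient by an edge space is a triangle. Choose a basis of $V$ consisting of edge directions. If some edge direction had two nonzero coordinates, the quotient by the other $n-2$ basis vectors would be a polygon with three side directions, by (b), and hence a triangle. So all edges are parallel to basis vectors, and $K$ is a parallelotope by Lemma 2.1.

Now suppose that $K/W$ is a triangle. Let $w_1,\dots,w_{n-2}$ be edge directions forming a basis of $W$, and let $W_j$ be the span of the $w_i$ with $i\ne j$. The three-dimensional body $K/W_j$ has three pairwise nonproportional transnormal functions in the plane $W^\perp$. By the case $n=3$ and (c), it is a triangular prism, and up to scale it has exactly one further transnormal function $c_j$, with $c_j\notin W^\perp$. Thus $c_j(w_i)\ne0$ exactly when $i=j$, and $W'=\bigcap_j\ker c_j$ is a complement of $W$.

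Let $d\notin W$ be an edge direction. The plane $(W_j+Rd)^\perp$ is spanned by the side normals of $K/(W_j+Rd)$, which are transnormal on $K/W_j$. This plane differs from $W^\perp$, so it contains $c_j$. Hence $d\in W'$.

Every edge is therefore parallel to $W$ or to $W'$. Since the edges span $V$, the subspace $W'$ is an edge space. By Lemma 2.1, $K$ is the product of the triangle $K/W$ and the polytope $K/W'$, to which the induction hypothesis applies. ■

We can now prove the main result.

**Theorem 5.4** *A convex body $K\subset R^n$, $n\ge2$, carries a one-step metric if and only if one of the following holds:*

*i) $K$ is an ellipsoid;*

*ii) $K$ is affinely equivalent to a product of segments and triangles.*

*In case i) the one-step metrics are the constant multiples of Metric A. In case ii) every one-step metric is complete.*

**Proof.** Existence was proved in Section 4, and polytopes are covered by Theorem 5.3. By Theorem 5.1, it suffices to show the following: if $K$ has a one-step metric and is not a polytope, then every $c\ne0$ is transnormal. We use induction on $n$. Put

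$$\Sigma=\{c\ne0;\ L(c)\ne V^*\}.$$

We claim that no nonzero polynomial $P$ vanishes on $\Sigma$. If $c\neq0$ lies outside $\Sigma$, the set $\{b;\ F(b)=F(c)\}$ has nonempty interior, and $F(c)$ is a point. Distinct sets of this kind are disjoint, so only countably many points arise.

Now suppose that $P$ vanishes on $\Sigma$, and consider the dense open set $\{c\ne0;\ P(c)\ne0\}$. On it, $F$ is single-valued, hence continuous, and has countable range. So $F$ is constant on each component. By (F2), it takes finitely many values $y_1,\dots,y_k$ there. By density, $m(c)=\min_ic(y_i)$ for all $c$, and $K$ is a polytope. This contradiction proves the claim.

Let $c\in\Sigma$, and consider the quotient body defined by $L(c)$. It has dimension less than $n$ and carries a one-step metric. If it is a segment, $c$ is transnormal. If it is not a polytope, $c$ is transnormal by induction. In the remaining case, Theorem 5.3 shows that $L(c)$ is spanned by complete functions. By Corollary 3.1, only finitely many subspaces are spanned by complete functions.

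Thus every $c\in\Sigma$ outside a fixed finite union of hyperplanes is transnormal, and so satisfies $c\wedge Q_x(c)=0$ for all $x$. Let $P_0$ be a nonzero polynomial vanishing on these hyperplanes. For each $x$, the polynomial map $P_0(c)\,c\wedge Q_x(c)$ vanishes on $\Sigma$, hence identically. So $c\wedge Q_x(c)=0$ for all $c$ and $x$, which means that every $c\neq0$ is transnormal. ■

We finish with the two classes of metrics mentioned in the Introduction.

**Corollary 5.1** *If a one-step metric on a convex body of dimension $n\ge2$ is complete and has nonnegative Ricci curvature, then the body is a parallelotope and the metric is flat.*

**Proof.** Completeness puts us in case ii) of Theorem 5.4. For a facet normal $c$, the function $u=\int^{c(x)}ds/\psi_c$ has unit gradient. Such a gradient is parallel, by a theorem of Sakai [17]. Indeed, along its integral curves Bochner's formula gives

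$$(\Delta u)'\le-|\operatorname{Hess}u|^2\le-(\Delta u)^2/n.$$

These curves are defined on all of $R$, so $\Delta u=0$, and then $\operatorname{Hess}u=0$. The parallel fields so obtained span the tangent spaces, so the metric is flat.

A triangular factor would give a relation $\sum_{i=1}^3\chi(x_i)\,du_i=0$ among three pairwise independent parallel forms, with $\chi$ as in the proof of Theorem 5.2. Then $\chi(x_1)/\chi(x_2)$ would be constant, and so would $\chi$. This contradicts Theorem 5.2. ■

**Corollary 5.2** *Let $B$ be a smooth function on the interior of a convex body $K\subset R^n$, $n\ge2$, with positive definite Hessian $D^2B$. The metric $D^2B$ is one-step if and only if, in suitable affine coordinates, $K=[0,1]^n$ and $B=\sum B_i(x_i)$, where each $\int\sqrt{B_i''(s)}\,ds$ diverges at $0$ and at $1$. In particular, Dikin's metric on a bounded polytope can be one-step only if the polytope is a parallelotope.*

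**Proof.** The condition is sufficient, because it describes a product of complete metrics on segments.

Conversely, the fields $X_c=\operatorname{grad}c$ are constant in the Legendre coordinates $dB(x)$, so they commute. For Metric A we have $[X_c,X_b]=c(x)b-b(x)c$, which does not vanish identically. So we are in case ii) of Theorem 5.4.

Let $c,b$ be nonproportional facet normals, and put $w=\langle X_c,X_b\rangle=X_bc=X_cb$. Commutation gives

$$X_cw=X_bX_cc=\varphi_c'(c)\,w,\qquad X_bw=\varphi_b'(b)\,w, \tag{7}$$

and then

$$0=[X_b,X_c]w=\bigl(\varphi_c''(c)-\varphi_b''(b)\bigr)w^2.$$

In a product of segments and triangles, the two facets meet in a face of codimension two. Hence $\operatorname{span}(c,b)$ is invariant, and $w$, $X_c$, $X_b$ descend to the interior of the quotient polygon. There the two fields span the tangent plane, so the linear equations (7) show that the zero set of $w$ is open. It is also closed.

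If $w$ never vanished, we would have $\varphi_c''(c(x))=\varphi_b''(b(x))$ everywhere. Then $\varphi_c''$ would be constant, which is impossible because $c$ is complete. So $w=0$.

The three normals of a triangle cannot be pairwise orthogonal. Hence $K$ is a parallelotope and $D^2B$ is diagonal in its facet coordinates, so $B$ is separable. The divergence condition expresses the completeness of the facet normals. ■

## 6 Conclusions

When a single geodesic is required to solve every linear problem from every interior point, the optimal face becomes a conserved quantity of the geodesic flow. Among convex bodies of dimension at least two, this leaves only the ellipsoids and the products of segments and triangles. For Hessian metrics, and for the complete nonnegatively curved metrics of [6], it leaves only parallelotopes. We have not listed all the one-step metrics on the polytopes that admit one. Our results also do not cover metrics that depend on the objective, as some of those in [9] do, or unbounded feasible sets such as the symmetric cones [7], of which the orthant of Dikin's method [5] is the simplest example.
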